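\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dX}{d_\X}
\newcommand{\dY}{d_\Y}
\newcommand{\en}{e_{\scriptscriptstyle NN}}
\newcommand{\Psin}{\Psi_{\scriptscriptstyle NN}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\title{Model Reduction And Trained Neural Networks:\\ Dimension-Free Error Bounds For PCA-Net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
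PCA-Net approximates a map between Hilbert spaces by combining principal component analysis (PCA) of its inputs and outputs with a neural network. The theorem of Bhattacharya, Hosseini, Kovachki and Stuart asserts that an accurate deep network exists. Its size bound is exponential in the reduced input dimension, and it does not say whether training finds the network. We prove an error bound for the network actually produced by one pass of stochastic gradient descent, with a single hidden ReLU layer and Gaussian initial weights. The bound requires only second moments, its constant is universal, and the reduced dimensions enter only through the optimal PCA truncation errors. The remaining error is governed by the quantization error of the input measure, at a number of points almost linear in the sample size $N$. Suppose the map is Lipschitz and the input covariance has eigenvalues $O(j^{-\alpha})$. Then the same algorithm, with no knowledge of the measure, has mean squared error $O((\log N)^{1-\alpha})$ under a fourth moment bound and $O((\log N)^{-\alpha})$ for Gaussian inputs. Both rates are minimax optimal.
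\end{abstract}

\section{Introduction}

Many-query problems in scientific computing call for a cheap surrogate of an expensive map $\Psi:\X\to\Y$ between function spaces, accurate for inputs drawn from a probability measure $\mu$. Bhattacharya, Hosseini, Kovachki and Stuart \cite{BHKS} proposed such a surrogate, now known as PCA-Net. Inputs and outputs are compressed to $\dX$ and $\dY$ empirical principal components, and a neural network is trained between the two sets of coordinates. The aim is a method whose performance survives refinement of the finite-dimensional description.

Their main result \cite[Thms.~3.1, 3.5]{BHKS} assumes that $\Psi$ is Lipschitz and that $\mu$ has a fourth moment. It states that, with PCA computed from $N$ samples, some ReLU network gives mean squared error at most
\begin{equation}\label{eq:old}
C\Big(\tau^2+\sqrt\delta+\sqrt{\dX/N}+R^\mu(V_{\dX})+\sqrt{\dY/N}+R^{\Psi_\sharp\mu}(V_{\dY})\Big).
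\end{equation}
Here $\tau,\delta$ are tolerances and the terms $R$ are the optimal PCA truncation errors. Up to a logarithm, the network has $c(\dX,\dY)(2M/\tau)^{\dX}$ weights per output, where $M^2=\E\|x\|^2/\delta$. Its depth grows as $\tau\to0$, and it is built from values of $\Psi$ outside the data. The authors point out two gaps: the dependence on the reduced dimensions is not quantified, and nothing guarantees that training finds the network. We close both gaps for an explicit stochastic gradient method. The following problem illustrates the setting.

\begin{example}
Let $D$ be a bounded domain and let $g:\R\to\R$ be nondecreasing and Lipschitz. For $x\in\X=L^2(D)$ let $y=\Psi(x)\in\Y=H_0^1(D)$ solve $-\Delta y+g(y)=x$. Testing the difference of two such equations against the difference of their solutions shows that $\Psi$ is globally Lipschitz. When $g$ has kinks, results for holomorphic maps do not apply.
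\end{example}

\subsection{Literature Review}

Lanthaler \cite{Lan} extended the qualitative theorem of \cite{BHKS} to square-integrable $\Psi$ and to measures with a second moment. He also showed that algebraic size bounds fail on Lipschitz classes. His approximation theorem is again an existence result. Liu et al.\ \cite{LYCZL} bound the generalization error of encoder--decoder networks for compactly supported inputs, given a global minimizer of the empirical risk.

The statistical limits of learning Lipschitz operators are studied in \cite{KLM,AGM,AMP,Liu}. Suppose the input covariance has eigenvalues of order $j^{-\alpha}$, $\alpha>1$. For inputs with independent coordinates, Adcock, Maier and Parhi \cite{AMP} obtain an error of order $(\log N/\log\log N)^{(1-\alpha)/2}$. For a known Gaussian or uniform product measure, Y.~Liu \cite{Liu} proves that the minimax mean squared error from independent samples has order
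\begin{equation}\label{eq:liu}
\min\{\dim\Y,\log N\}\,(\log N)^{-\alpha-1}.
\end{equation}
He also shows that deterministic designs give the quantization rate $(\log N)^{1-\alpha}$. The rate \eqref{eq:liu} is attained by a Hermite series that uses the eigenbasis, the coordinate laws and $\alpha$. Hermite approximation in estimated coordinates is analyzed in \cite{AGM2}, and logarithmic minimax rates over classes of designs appear in \cite{Mei}. None of these upper bounds concerns a network trained by gradient descent.

Gradient training is understood in the regime where the hidden weights move little. Daniely \cite{Dan} showed that stochastic gradient descent (SGD) then competes with the kernel space determined by the initialization. Kuzborskij and Szepesv\'ari \cite{KS} obtain optimal rates for scalar Lipschitz functions in a fixed finite dimension. For operators, the rates in \cite{LN,NM} assume a source condition relative to the kernel. What such arguments lack in our setting is a dimension-free estimate of how well that kernel space approximates Lipschitz maps. Bach's estimate for ReLU features \cite{Bach} depends exponentially on the dimension. Bounds in terms of intrinsic dimension are known for Gaussian kernel machines \cite{HS} and for constructed deep networks \cite{SYZ}, with constants that depend on the finite ambient dimension.

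Our proofs borrow several ideas. A Johnson--Lindenstrauss projection \cite{JL} followed by localization to balls is used for nearest neighbor search by Andoni and Indyk \cite{AI}, and random projections enter the network constructions of \cite{SYZ}. The representation of ReLU networks through the Radon transform is developed in \cite{OWSS}. Our analysis of SGD combines the argument of \cite{Dan} with the online inequality of \cite{CLW}. The weighted Hermite truncation in the Gaussian case follows \cite{AGM,Liu}.

\subsection{Our Contribution}

\begin{enumerate}
\item We replace the existence statement \eqref{eq:old} by a bound for a network with one hidden layer, trained from the data by SGD (Theorem~\ref{thm:main}). The constant is universal, second moments suffice, and no term grows with $\dX$ or $\dY$.
\item We deduce that the trained PCA-Net converges under the minimal hypotheses of \cite{Lan}, with no requirement that $N$ be much larger than $\dX,\dY$ (Theorem~\ref{thm:limit}).
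\item We show that, near any $K$ points of a Euclidean space of any dimension, a Lipschitz map is approximated by an average of ReLU neurons with Gaussian weights, with squared coefficient norm almost linear in $K$ (Proposition~\ref{prop:approx}). This estimate is the main new ingredient.
\item We prove that one choice of parameters is minimax optimal both over all measures with a given algebraic eigenvalue bound and fourth moment bound, and for Gaussian measures, where it attains \eqref{eq:liu} (Theorems~\ref{thm:rates} and~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:method} describes the algorithm and Section~\ref{sec:theory} proves the error bound. Section~\ref{sec:rates} derives the rates, and Section~\ref{sec:conclusion} discusses what remains open. Appendix~\ref{app:gauss} treats Gaussian inputs and Appendix~\ref{app:lemmas} proves two supporting lemmas.

\section{Proposed Method}\label{sec:method}

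\subsection{Overview}

Let $\X,\Y$ be real separable Hilbert spaces and $\mu$ a Borel probability measure on $\X$. Write $\|f\|_\mu^2=\int\|f\|^2d\mu$. Throughout, $\Psi:\X\to\Y$ is measurable and
\begin{equation}\label{eq:moments}
\E_{x\sim\mu}\|x\|^2<\infty,\qquad \|\Psi\|_\mu<\infty .
\end{equation}
The data are $2N$ pairs $(x_j,y_j)$, $N\ge3$, with $x_j$ independent draws from $\mu$ and $y_j=\Psi(x_j)$. The first $N$ pairs determine an encoder $F_\X$ and a decoder $G_\Y$. The last $N$ train a network $\chi$. The surrogate and its error are
\[
\Psin=G_\Y\circ\chi\circ F_\X,\qquad \en(x)=\|\Psin(x)-\Psi(x)\|.
\]
In the expression $\E\,\E_{x\sim\mu}\en(x)^2$, the outer expectation is over the data and the initial weights. We write $|\cdot|$ for Euclidean norms, and matrices carry the Frobenius norm unless marked otherwise. The letter $C$ denotes universal constants; any dependence is shown by subscripts.

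\subsection{PCA On Function Space}

For a measure $\nu$ on a Hilbert space let $R^\nu(V)=\int\|u-\Pi_Vu\|^2d\nu(u)$, where $\Pi_V$ is the orthogonal projection onto $V$. Let $V_d$ minimize $R^\nu$ over $d$-dimensional subspaces. It is spanned by leading eigenvectors of the non-centered covariance $\int u\otimes u\,d\nu$. The empirical PCA spaces $V_{d,N}$ are defined in the same way from the empirical measure of $N$ samples, and are chosen nested in $d$. A reduced dimension that exceeds the dimension of the space is replaced by the latter.

We apply this to $\mu$ on $\X$ and to $\Psi_\sharp\mu$ on $\Y$. The encoder $F_\X:\X\to\R^{\dX}$ lists the inner products with an orthonormal basis of $V_{\dX,N}$, and $G_\X$ is its adjoint. The maps $F_\Y,G_\Y$ are defined likewise. All four have norm one.

The nonlinear counterpart of $R^\mu(V_d)$ is the \emph{quantization error}
\[
q_K(\mu)=\inf_{\mathcal C\subset\X,\ 1\le\#\mathcal C\le K}\ \E_{x\sim\mu}\dist(x,\mathcal C)^2 .
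\]
Dominated convergence along a dense sequence gives $q_K(\mu)\to0$. If $\Psi$ is $L$-Lipschitz, projecting onto the spans of $\mathcal C$ and $\Psi(\mathcal C)$ shows that
\begin{equation}\label{eq:Rq}
R^\mu(V_d)\le q_K(\mu),\qquad R^{\Psi_\sharp\mu}(V_d)\le L^2q_K(\mu),\qquad d\ge K.
\end{equation}

\subsection{Neural Networks}\label{sec:nn}

Fix a radius $M>0$ and a width $W$ with $\dX,\dY\le N\le W$. Let $\sigma(t)=\max\{t,0\}$ act entrywise. For $s\in\R^{\dX}$ and $\Theta\in\R^{W\times(\dX+1)}$ put
\[
\hat s=\Big(\frac{s}{M\sqrt{\log N}},\,1\Big),\qquad
\phi_\Theta(s)=\one_{\{|s|\le M\}}\big(W^{-1/2}\sigma(\Theta\hat s),\,1\big)\in\R^{W+1}.
\]
Our networks are the maps $s\mapsto A\phi_\Theta(s)$ with $A\in\R^{\dY\times(W+1)}$. They have one hidden layer and, as in \cite{BHKS}, are extended by zero outside a bounded set. Training has three steps.

\begin{enumerate}
\item Set $A_0=0$ and draw $\Theta_0$ with independent $\mathcal N(0,1)$ entries, repeating the draw if $\|\Theta_0\|_{\rm op}>5\sqrt W$.
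\item For $j=1,\dots,N$ let $s_j=F_\X x_{N+j}$ and $z_j=\one_{\{\|y_{N+j}\|\le M\}}F_\Y y_{N+j}$. With $\ell_j(A,\Theta)=\frac12|A\phi_\Theta(s_j)-z_j|^2$ and $\sigma'(0)=0$, set
\[
A_j=A_{j-1}-\gamma\nabla_A\ell_j(A_{j-1},\Theta_{j-1}),\qquad
\Theta_j=\Theta_{j-1}-\gamma'\nabla_\Theta\ell_j(A_{j-1},\Theta_{j-1}).
\]
The step sizes are $\gamma=1/200$ and any fixed $\gamma'\in[0,W/(NM)^2]$.
\item Return $\chi=\bar A\phi_{\bar\Theta}$, where $(\bar A,\bar\Theta)$ is the mean of $(A_j,\Theta_j)$ over $0\le j<N$.
\end{enumerate}

A Gaussian matrix of this size has expected operator norm at most $\sqrt W+\sqrt{\dX+1}\le\frac52\sqrt W$ \cite[Thm.~II.13]{DS}. Each draw in the first step is therefore accepted with probability at least $1/2$.

\subsection{Comparison to Existing Methods}

With $\gamma'=0$ the method fits a random feature model. If $W\ge(NM)^2/200$ one may take $\gamma'=\gamma$, which is ordinary SGD on all weights of a nonconvex objective. The results cover both cases, and in both the hidden weights stay close to their initial values.

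Series estimators such as that of \cite{Liu} select basis functions adapted to the input measure, and local estimators select a partition or a bandwidth. The algorithm above selects none of these. The set $\mathcal C$, the random projection and the Hermite polynomials used below appear only in the proofs.

\section{Approximation Theory}\label{sec:theory}

From now on $\chi$ is the trained network of Subsection~\ref{sec:nn}. The qualitative form of our result is the following.

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:moments} and take $M=N^{1/8}$. For every $\epsilon>0$ there is $d_0$ such that
\[
\E\,\E_{x\sim\mu}\en(x)^2<\epsilon\qquad\text{whenever}\qquad d_0\le\dX,\dY\le N\le W .
\]
\end{theorem}

\begin{remark}
In \cite[Thm.~3.1]{BHKS} and in the universal approximation theorem of \cite{Lan}, the dimensions are chosen first, the amount of data is chosen in terms of them, and a network is then shown to exist. Here the network is computed from the data, and even $\dX=\dY=N$ is allowed.
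\end{remark}

Theorem~\ref{thm:limit} follows from the quantitative Theorem~\ref{thm:main}. The idea is to measure complexity by the number $K$ of points needed to quantize $\mu$, since $K$ does not increase under encoding. Subsection~\ref{sec:pca} does this for PCA and Subsection~\ref{sec:net} for the network.

In this section $\Phi:\X\to\Y$ is an arbitrary $L$-Lipschitz map, $L>0$, which the algorithm does not use. If $\Psi$ is Lipschitz one takes $\Phi=\Psi$. We put
\[
B=\|\Phi(0)\|+LM,\qquad
T_M=\E_{x\sim\mu}\Big[\big(L^2\|x\|^2+\|\Psi(x)\|^2\big)\one_{\{\max(\|x\|,\|\Psi(x)\|)>M\}}\Big].
\]

\subsection{PCA And Approximation}\label{sec:pca}

The next bound replaces the terms $\sqrt{d/N}$ of \eqref{eq:old} by quantities independent of $d$.

\begin{theorem}\label{thm:pca}
For all $d,K\ge1$,
\[
\big(\E R^{\Psi_\sharp\mu}(V_{d,N})\big)^{1/2}\le R^{\Psi_\sharp\mu}(V_d)^{1/2}+2\|\Psi-\Phi\|_\mu+2Lq_K(\mu)^{1/2}+B\sqrt{K/N}+\|\Psi\one_{\{\|x\|>M\}}\|_\mu .
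\]
\end{theorem}

The choice $\Psi=\Phi=I_\X$ gives the corresponding bound for the inputs.

\begin{proof}
Take a set $\mathcal C$ of at most $K$ points and project it onto the ball $\{\|x\|\le M\}$. This does not increase its distance from any point of the ball. Let $c(x)$ be the nearest projected point, with ties broken in a fixed order, and put
\[
S(x)=\Phi(c(x))\one_{\{\|x\|\le M\}},\qquad \Psi_M(x)=\Psi(x)\one_{\{\|x\|\le M\}}.
\]
Then $\|\Psi_M-S\|_\mu\le\|\Psi-\Phi\|_\mu+L\|\dist(\cdot,\mathcal C)\|_\mu$.

The map $S$ is bounded by $B$, is constant on each of at most $K$ cells, and vanishes elsewhere. Let $\mu_N$ be the empirical measure of $x_1,\dots,x_N$, and let $p_i,\hat p_i$ be the masses of the cells under $\mu,\mu_N$. Set $H^2=\sum_i(\sqrt{p_i}-\sqrt{\hat p_i})^2$. Then
\[
\E H^2\le\sum_{i:\,p_i>0}\frac{\E(p_i-\hat p_i)^2}{p_i}\le\frac KN .
\]
Let $\Pi^\perp=I-\Pi_{V_{d,N}}$. The triangle inequality in $\R^K$ gives $\|\Pi^\perp S\|_\mu\le\|\Pi^\perp S\|_{\mu_N}+BH$. Hence
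\[
\|\Pi^\perp\Psi\|_\mu\le\|\Psi-\Psi_M\|_\mu+\|\Psi_M-S\|_\mu+BH+\|\Psi_M-S\|_{\mu_N}+\|\Pi^\perp\Psi\|_{\mu_N}.
\]
Since $V_{d,N}$ minimizes the empirical projection error,
\[
\E\|\Pi^\perp\Psi\|_{\mu_N}^2\le\E\|(I-\Pi_{V_d})\Psi\|_{\mu_N}^2=R^{\Psi_\sharp\mu}(V_d).
\]
Also $\E\|\Psi_M-S\|_{\mu_N}^2=\|\Psi_M-S\|_\mu^2$. Apply Minkowski's inequality over the data and take the infimum over $\mathcal C$.
\end{proof}

\subsection{Neural Networks And Approximation}\label{sec:net}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Assume \eqref{eq:moments}, and let $\dX,\dY\le N\le W$ and $M>0$. For every $L$-Lipschitz $\Phi$, every integer $K\ge1$ and every $\eta\in(0,1]$ with $K\log^4N\le N^{1-\eta}$,
\begin{equation}\label{eq:main}
\begin{split}
\E\,\E_{x\sim\mu}\en(x)^2\le C\bigg(&L^2R^\mu(V_{\dX})+R^{\Psi_\sharp\mu}(V_{\dY})+\|\Psi-\Phi\|_\mu^2+T_M\\
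&+\frac{L^2q_K(\mu)}{\eta^2}+B^2\Big(\frac{K\log^4N}{N^{1-\eta}}\Big)^{2/3}\bigg).
\end{split}
\end{equation}
\end{theorem}

The first two terms are the truncation errors already present in \eqref{eq:old}. The third vanishes for $\Phi=\Psi$. Under the hypotheses of \cite{BHKS} the fourth is $O(M^{-2})=O(\delta)$, in place of $\sqrt\delta$. The last two say that SGD competes with the best $K$-point quantizer of $\mu$, for $K$ almost as large as $N$. As the algorithm uses none of $\Phi,K,\eta$, the bound may be minimized over all three.

Let $\vartheta=(w,b)$ be a standard Gaussian vector in $\R^{\dX}\times\R$ and write $\sigma_\vartheta(s)=\sigma(\langle\vartheta,\hat s\rangle)$. The proof has two parts. The first represents a Lipschitz map by these neurons at a cost independent of both dimensions.

\begin{proposition}\label{prop:approx}
Let $\varphi:\R^{\dX}\to\R^{\dY}$ be $L$-Lipschitz, let $\mathcal C$ be a nonempty set of at most $K\le N$ points in $\{|s|\le M\}$, and let $r,\eta\in(0,1]$. There is a measurable $a:\R^{\dX+1}\to\R^{\dY}$ such that, for all $|s|\le M$,
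\begin{align}
\big|\varphi(s)-\varphi(0)-\E_\vartheta[a(\vartheta)\sigma_\vartheta(s)]\big|&\le CL\big(rM+\dist(s,\mathcal C)/\eta\big),\label{eq:err}\\
\E_\vartheta\big[|a(\vartheta)|^2(1+\sigma_\vartheta(s)^2)\big]&\le CL^2M^2\,r^{-1}KN^\eta\log^4N.\label{eq:cost}
\end{align}
\end{proposition}

\begin{proof}
Replacing $\varphi$ by $(\varphi(M\,\cdot)-\varphi(0))/(LM)$, we may assume that $L=M=1$ and $\varphi(0)=0$. Add the origin to $\mathcal C$, which then has at most $K+1$ points.

\emph{Step 1: random projection.} Let $k$ be the least odd integer with $k\ge12\log N$, so that $k\le14\log N$. Let $P$ be a $k\times\dX$ matrix with independent $\mathcal N(0,1/k)$ entries. Let $\mathcal G$ be the event that
\[
\tfrac12|c-c'|\le|Pc-Pc'|\le2|c-c'|\qquad\text{for all }c,c'\in\mathcal C .
\]
The Chernoff bound $(te^{1-t})^{k/2}$ for the tails of a normalized chi-square variable, used at $t=1/4$ and $t=4$, shows that each pair fails with probability at most $2e^{-0.3k}$. There are at most $N^2$ pairs, so $\Prob(\mathcal G)\ge1-2N^{-1.6}\ge1/2$.

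Fix $P\in\mathcal G$. For $z\in\R^k$ let $\delta(z)=\dist(z,P\mathcal C)$. Let $g(z)=\varphi(c)$, where $Pc$ is nearest to $z$ and ties are broken in a fixed order. Then $|g|\le1$ and
\begin{equation}\label{eq:g}
|g(z)-g(z')|\le2\big(\delta(z)+|z-z'|+\delta(z')\big)\le4\big(|z-z'|+\delta(z)\big).
\end{equation}

\emph{Step 2: smoothing and localization.} Let $h_i=2^ir$ for $0\le i\le J$, where $J$ is the least index with $h_J\ge1$. Thus $h_J\le2$. Let $\kappa_i$ be the probability density on $\R^k$ proportional to $(h_i^2-|z|^2)_+^{3/2}$. Define
\[
g_0=g,\qquad g_{i+1}=\kappa_i*g_i,\qquad v_i=g_i-\kappa_{i+1}*g_i\quad(i<J),\qquad v_J=g_J .
\]
Convolutions commute, so $\kappa_i*v_i=g_{i+1}-g_{i+2}$ for $i<J$. Therefore
\begin{equation}\label{eq:tel}
\sum_{i=m}^J\kappa_i*v_i=g_{m+1},\qquad 0\le m\le J .
\end{equation}
Put $\varepsilon=\eta/14$ and $\Omega_i=\{z:\delta(z)\le(1+\varepsilon)h_i\}$. The value $g_i(z)$ is an average of $g$ over the ball of radius $h_i$ about $z$, and $(\kappa_{i+1}*g_i)(z)$ is an average over the ball of radius $3h_i$. By \eqref{eq:g} for $i<J$, and by $|g|\le1\le h_J$ for $i=J$,
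\begin{equation}\label{eq:v}
|v_i|\le32h_i\quad\text{on }\Omega_i .
\end{equation}
We set
\[
f_P=\sum_{i=0}^J\kappa_i*(\one_{\Omega_i}v_i).
\]

Given $z$, suppose there is a least $m\le J$ with $\delta(z)\le\varepsilon h_m$. Then $h_m\le\max\{r,2\delta(z)/\varepsilon\}$. For $i\ge m$ the ball of radius $h_i$ about $z$ lies in $\Omega_i$, so the indicator has no effect on the $i$th term at $z$. By \eqref{eq:tel} and \eqref{eq:v}, $|f_P(z)-g_{m+1}(z)|\le32h_m$. By \eqref{eq:g}, $|g_{m+1}(z)-g(z)|\le12h_m$. If there is no such $m$, then $|f_P(z)|+|g(z)|\le65h_J\le65\delta(z)/\varepsilon$. In both cases
\[
|f_P(z)-g(z)|\le C\big(r+\delta(z)/\eta\big).
\]

Now let $c\in\mathcal C$ be nearest to $s$. We have $\delta(Ps)\le|P(s-c)|$, and \eqref{eq:g} with $z=Pc$ gives $|g(Ps)-\varphi(c)|\le4|P(s-c)|$. Moreover $\E[\,|P(s-c)|\mid\mathcal G\,]\le2|s-c|$. Hence $f(s):=\E[f_P(Ps)\mid\mathcal G]$ satisfies
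\begin{equation}\label{eq:f}
|f(s)-\varphi(s)|\le C\big(r+\dist(s,\mathcal C)/\eta\big).
\end{equation}

\emph{Step 3: representation by neurons.} The volume of $\Omega_i$ is at most $(K+1)(1+\varepsilon)^k\le2KN^\eta$ times that of a ball of radius $h_i$. Since $|Pc|\le2$ on $\mathcal C$, the set $\Omega_i$ lies in the ball of radius $6$. Let $u$ be uniform on the unit sphere of $\R^k$. Apply Lemma~\ref{lem:radon} to each term of $f_P$ and use \eqref{eq:v}. This gives a function $H_P(u,t)$, vanishing for $|t|>8$, with
\[
f_P(z)=\E_u\int H_P(u,t)\,\sigma(\langle u,z\rangle-t)\,dt
\]
and
\begin{equation}\label{eq:H}
\E_u\int|H_P(u,t)|^2dt\le Ck^4KN^\eta\Big(\sum_ih_i^{-1/2}\Big)^2\le Cr^{-1}k^4KN^\eta .
\end{equation}
The lemma acts by bounded linear maps on functions that are jointly measurable in $(P,z)$, so $H_P(u,t)$ can be chosen jointly measurable.

Let $P$ now have its unconditioned law, let $P$, $u$ and $b\sim\mathcal N(0,1)$ be independent, and put $w=\sqrt k\,P^Tu$. Given $u$, the vector $w$ is standard Gaussian. Thus $\vartheta=(w,b)$ has exactly the required law. With $\iota=\sqrt{k/\log N}\in[3,4]$ we have
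\[
\sigma_\vartheta(s)=\iota\,\sigma\big(\langle u,Ps\rangle+b/\iota\big).
\]
Let $\mathsf n$ be the standard normal density and define
\[
\tilde a=\frac{\one_{\mathcal G}}{\Prob(\mathcal G)}\,\frac{H_P(u,-b/\iota)}{\iota^2\,\mathsf n(b)},\qquad a(\vartheta)=\E[\tilde a\mid\vartheta].
\]
Where $\tilde a\ne0$ we have $|b|\le32$, so $1/\mathsf n(b)\le C$ and $\sigma_\vartheta(s)\le C(1+|Ps|)$. By Jensen's inequality,
\[
\E\big[|a|^2(1+\sigma_\vartheta(s)^2)\big]\le C\,\E_P\Big[\one_{\mathcal G}\,(1+|Ps|^2)\,\E_u\int|H_P(u,t)|^2dt\Big].
\]
Together with \eqref{eq:H} and $\E|Ps|^2\le1$, this proves \eqref{eq:cost}. The substitution $t=-b/\iota$ gives $\E[a\,\sigma_\vartheta(s)]=\E[\tilde a\,\sigma_\vartheta(s)]=f(s)$, so \eqref{eq:f} proves \eqref{eq:err}.
\end{proof}

The second part shows that training competes with every such representation. For a measure $\nu$ on $\{|s|\le M\}$ define
\begin{equation}\label{eq:A}
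\mathcal A(\varphi,\nu)=\inf_{a_0,\,a}\bigg\{\big\|\varphi-a_0-\E_\vartheta[a(\vartheta)\sigma_\vartheta]\big\|_\nu^2+\frac{|a_0|^2+\E_\vartheta\big[|a(\vartheta)|^2(1+\|\sigma_\vartheta\|_\nu^2)\big]}{N}\bigg\},
\end{equation}
where $a_0\in\R^{\dY}$ and $a$ is square-integrable.

\begin{proposition}\label{prop:sgd}
Condition on the first $N$ data pairs. Let $\varphi=F_\Y\circ\Phi\circ G_\X$, and let $\nu$ be the restriction of $(F_\X)_\sharp\mu$ to $\{|s|\le M\}$. Then, averaging over the remaining data and the initial weights,
\[
\E\,\E_{x\sim\mu}\en(x)^2\le C\Big(L^2R^\mu(V_{\dX,N})+R^{\Psi_\sharp\mu}(V_{\dY,N})+\|\Psi-\Phi\|_\mu^2+T_M+\mathcal A(\varphi,\nu)\Big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: one update.} Write $\phi_j=\phi_{\Theta_{j-1}}(s_j)$ and $\rho_j=A_{j-1}\phi_j-z_j$, so that $A_j=A_{j-1}-\gamma\rho_j\phi_j^T$. For any matrix $A$, with $\rho_j^A=A\phi_j-z_j$,
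\[
\|A_j-A\|^2=\|A_{j-1}-A\|^2-2\gamma\langle\rho_j,\rho_j-\rho_j^A\rangle+\gamma^2|\phi_j|^2|\rho_j|^2 .
\]
Suppose $|\phi_j|\le10$, so that $\gamma|\phi_j|^2\le\frac12$. Since $2\langle\rho_j,\rho_j^A\rangle\le\frac12|\rho_j|^2+2|\rho_j^A|^2$, we get
\begin{equation}\label{eq:step}
\|A_j-A\|^2+\gamma|\rho_j|^2\le\|A_{j-1}-A\|^2+2\gamma|\rho_j^A|^2 .
\end{equation}

\emph{Step 2: the hidden layer.} We have $|\hat s|^2\le2$ when $|s|\le M$. Thus, for all $s$,
\[
|\phi_{\Theta_0}(s)|^2\le51,\qquad|\phi_\Theta(s)-\phi_{\Theta_0}(s)|\le\sqrt{2/W}\,\|\Theta-\Theta_0\|.
\]
We claim that
\begin{equation}\label{eq:drift}
\sqrt{2/W}\,\|\Theta_j-\Theta_0\|\le N^{-1/2},\qquad0\le j\le N .
\end{equation}
Suppose this holds for all indices below $j$. Then $|\phi_i|\le\sqrt{51}+1\le10$ for $i\le j$. Summing \eqref{eq:step} with $A=0$, and using $|z_i|\le M$, gives $\|A_i\|\le\sqrt NM/10$ for $i\le j$ and $\sum_{i\le j}|\rho_i|^2\le2NM^2$. The gradient in $\Theta$ at step $i$ has norm at most $\sqrt{2/W}\,\|A_{i-1}\|\,|\rho_i|$. Hence
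\[
\sqrt{2/W}\,\|\Theta_j-\Theta_0\|\le\frac{2\gamma'}W\cdot\frac{\sqrt NM}{10}\cdot\sqrt2NM\le N^{-1/2}.
\]
This proves \eqref{eq:drift} by induction, and with it \eqref{eq:step} for every $j$. By convexity \eqref{eq:drift} also holds for $\bar\Theta$.

\emph{Step 3: the averaged iterate.} Let $(s,z)$ be formed from a new input $x\sim\mu$ in the same way as $(s_j,z_j)$. Put $\ell(A,\Theta)=\E_x|A\phi_\Theta(s)-z|^2$. Condition on $\Theta_0$, fix $A$, and let $\mathcal E=\ell(A,\Theta_0)+\|A\|^2/N$. By \eqref{eq:drift}, $\ell(A,\Theta_j)\le2\mathcal E$ for all $j$. The pair $(s_j,z_j)$ is independent of $(A_{j-1},\Theta_{j-1})$, so summing \eqref{eq:step} gives
\[
\E\|A_j-A\|^2+\gamma\sum_{i<j}\E\,\ell(A_i,\Theta_i)\le\|A\|^2+4\gamma N\mathcal E\le2N\mathcal E .
\]
Thus $\E\|A_j\|^2\le6N\mathcal E$ and $N^{-1}\sum_{j<N}\E\,\ell(A_j,\Theta_j)\le400\,\mathcal E$. By \eqref{eq:drift} again,
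\[
\Big|\bar A\phi_{\bar\Theta}(s)-\frac1N\sum_{j<N}A_j\phi_{\Theta_j}(s)\Big|\le\frac2{\sqrt N}\cdot\frac1N\sum_{j<N}\|A_j\| .
\]
Convexity of the squared norm now yields $\E\,\ell(\bar A,\bar\Theta)\le C\mathcal E$.

\emph{Step 4: the comparison matrix.} Take $a_0,a$ as in \eqref{eq:A}, and let $\vartheta_1,\dots,\vartheta_W$ be the rows of $\Theta_0$. Let $A$ have the columns $W^{-1/2}a(\vartheta_i)$, followed by $a_0$. For independent Gaussian rows, $\E\|A\|^2=|a_0|^2+\E|a|^2$. For $|s|\le M$, the vector $A\phi_{\Theta_0}(s)$ then has mean $a_0+\E[a\,\sigma_\vartheta(s)]$ and variance at most $W^{-1}\E[|a|^2\sigma_\vartheta(s)^2]$. Conditioning on acceptance of $\Theta_0$ at most doubles the expectation of a nonnegative variable. Since $W\ge N$, taking the infimum over $a_0,a$ gives
\[
\E\,\ell(\bar A,\bar\Theta)\le C\Big(\E_x\big|\varphi(s)\one_{\{|s|\le M\}}-z\big|^2+\mathcal A(\varphi,\nu)\Big).
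\]
Finally put $t(x)=\|\Psi(x)\|\one_{\{\max(\|x\|,\|\Psi(x)\|)>M\}}$, so that $\|t\|_\mu^2\le T_M$. The proposition follows from the two pointwise bounds
\begin{align*}
\big|\varphi(s)\one_{\{|s|\le M\}}-z\big|&\le L\|x-\Pi_{V_{\dX,N}}x\|+\|\Phi(x)-\Psi(x)\|+t(x),\\
\en(x)&\le|\chi(s)-z|+t(x)+\|\Psi(x)-\Pi_{V_{\dY,N}}\Psi(x)\|.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\zeta=KN^{\eta-1}\log^4N$, so that $K/N\le\zeta\le1$. Given a set $\mathcal C_0\subset\X$ of at most $K$ points, let $\mathcal C$ be the projection of $F_\X\mathcal C_0$ onto $\{|s|\le M\}$. Then $\dist(F_\X x,\mathcal C)\le\dist(x,\mathcal C_0)$ whenever $|F_\X x|\le M$. The map $\varphi$ of Proposition~\ref{prop:sgd} is $L$-Lipschitz and $|\varphi(0)|\le B$. Apply Proposition~\ref{prop:approx} with $r=\zeta^{1/3}$, choose $a_0=\varphi(0)$, and take the infimum over $\mathcal C_0$. For every realization of the encoder and decoder this gives
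\[
\mathcal A(\varphi,\nu)\le C\big(\eta^{-2}L^2q_K(\mu)+B^2\zeta^{2/3}\big).
\]
Insert this in Proposition~\ref{prop:sgd} and average over the first $N$ data pairs. Theorem~\ref{thm:pca}, applied to the inputs and to the outputs, bounds the two empirical projection terms by the right side of \eqref{eq:main}, because $K/N\le\zeta^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Lipschitz maps are dense in $L^2_\mu(\X;\Y)$: simple functions are dense, $\mu$ is regular, and the indicator of a closed set is a bounded pointwise limit of Lipschitz functions. Take $\eta=1/4$. Choose $\Phi$, and then $K$, so that the third and fifth terms of \eqref{eq:main} contribute less than $\epsilon/2$. The last term is $O(N^{-1/4}\log^{8/3}N)$. The other three tend to zero as $d_0\to\infty$, by \eqref{eq:moments}.
\end{proof}

\section{Rates Of Convergence}\label{sec:rates}

Let $\X$ be infinite-dimensional, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the non-centered covariance of $\mu$. For $\alpha>1$ and $\Lambda\ge1$, let $\mathcal P_{\alpha,\Lambda}$ be the set of measures with $\lambda_j\le j^{-\alpha}$ for all $j$ and $\E\|x\|^4\le\Lambda$. Let $\mathcal F$ be the set of $1$-Lipschitz maps $\Psi$ with $\|\Psi(0)\|\le1$. The algorithm is the same in both parts of the next theorem.

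\begin{theorem}\label{thm:rates}
Let $M=N^{1/8}$, $\sqrt N\le\dX,\dY\le N\le W$ and $\Psi\in\mathcal F$. The following hold for $N\ge N_0(\alpha)$.
\begin{enumerate}
\item[(i)] If $\mu\in\mathcal P_{\alpha,\Lambda}$, then $\E\,\E_{x\sim\mu}\en(x)^2\le C_{\alpha,\Lambda}(\log N)^{1-\alpha}$.
\item[(ii)] If $\mu$ is a centered nondegenerate Gaussian measure with $\lambda_j\le j^{-\alpha}$, then
\[
\E\,\E_{x\sim\mu}\en(x)^2\le C_\alpha\min\{\dim\Y,\log N\}\,(\log N)^{-\alpha-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Phi=\Psi$ and $L=1$. In case (ii), $\E\|x\|^4\le3(\sum_j\lambda_j)^2\le C_\alpha$. In both cases
\[
T_M\le M^{-2}\,\E\big(\|x\|^2+\|\Psi(x)\|^2\big)^2=O(N^{-1/4}).
\]

(i) Use Theorem~\ref{thm:main} with $K=\lfloor N^{1/4}\rfloor$ and $\eta=1/4$. The last term of \eqref{eq:main} is $O(N^{-1/12}\log^{8/3}N)$. By \eqref{eq:Rq} and Lemma~\ref{lem:quant}, the truncation and quantization terms are at most $C_{\alpha,\Lambda}(\log N)^{1-\alpha}$.

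(ii) Use Proposition~\ref{prop:sgd}. For each encoder, $(F_\X)_\sharp\mu$ is a nondegenerate Gaussian measure whose $j$th eigenvalue is at most $j^{-\alpha}$, by the min--max principle. Apply Lemma~\ref{lem:gauss} with $k=(\log N)/(8C_\alpha)$, where $C_\alpha$ is the constant of that lemma. Then $e^{C_\alpha k}=N^{1/8}$, and $\mathcal A(\varphi,\nu)$ satisfies the asserted bound.

For the projection terms we use the estimate of \cite[Thm.~3.4 and its proof]{BHKS}: for any measure with a fourth moment,
\[
\E R(V_{d,N})\le R(V_d)+\big(d\,\E\|u\|^4/N\big)^{1/2}.
\]
The empirical spaces are nested, so it suffices to take $d=\lfloor\sqrt N\rfloor$. The last term is then $O(N^{-1/4})$, and $R^\mu(V_d)\le C_\alpha d^{1-\alpha}$. Apply Lemma~\ref{lem:gauss}(a), with the same $k$, to the restriction of $\Psi$ to $V_d\subset\X$. The resulting polynomial takes values in a subspace of dimension at most $N^{1/8}\le d$. Hence
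\[
R^{\Psi_\sharp\mu}(V_d)\le2R^\mu(V_d)+2C_\alpha\min\{\dim\Y,k\}\,k^{-\alpha-1},
\]
which completes the proof.
\end{proof}

Part (ii) is optimal by \cite[Thm.~1]{Liu}. That theorem implies that, for Gaussian $\mu$ with $\lambda_j=j^{-\alpha}$, every estimator has worst-case mean squared error of order at least \eqref{eq:liu} over the $1$-Lipschitz maps bounded by one. This holds even when $\mu$ is known and the data are noiseless. Part (i) is optimal in both the sample size and the width, as the following standard packing argument shows.

\begin{theorem}\label{thm:lower}
There is $c_\alpha>0$ such that, for every large $N$, some $\mu\in\mathcal P_{\alpha,1}$ has the following properties.
\begin{enumerate}
\item[(i)] Every estimator based on $2N$ independent samples, even one that knows $\mu$, has mean squared error at least $c_\alpha(\log N)^{1-\alpha}$ for some $\Psi\in\mathcal F$.
\item[(ii)] If $\dim\Y=\infty$, there is $\Psi\in\mathcal F$ for which the same lower bound holds for every PCA-Net whose last hidden layer has width less than $2N$, whatever its depth and weights.
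\end{enumerate}
\end{theorem}

\begin{proof}
Let $d=\lceil24\log N\rceil$ and draw $\xi_1,\dots,\xi_{4N}$ independently and uniformly from $\{-1,1\}^d$. By Hoeffding's inequality, the probability that $\langle\xi_i,\xi_j\rangle>d/2$ for some $i\ne j$ is at most $8N^2e^{-d/8}\le8/N$. The matrix $S=(4N)^{-1}\sum_i\xi_i\xi_i^T$ satisfies $\E\|S-I\|^2\le d^2/(4N)$. For large $N$ there is therefore a realization with $S\le2I$ and $|\xi_i-\xi_j|^2\ge d$ for all $i\ne j$.

Embed $\R^d$ isometrically in $\X$, and let $\mu$ be uniform on the points $c_i=(2d^\alpha)^{-1/2}\xi_i$. These have norm at most one. The covariance has rank at most $d$ and eigenvalues at most $d^{-\alpha}$, so $\mu\in\mathcal P_{\alpha,1}$. With $h^2=d^{1-\alpha}/8$, the open balls of radius $h$ about the $c_i$ are disjoint. Hence, for any unit vectors $e_i\in\Y$,
\[
\Psi(x)=\sum_i(h-\|x-c_i\|)_+\,e_i
\]
belongs to $\mathcal F$.

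For (i), let $e_i=\pm e$ with independent uniform signs. A new input is absent from the data with probability at least $1/2$, and its sign is then independent of the data. The error averaged over the signs is thus at least $h^2/2$.

For (ii), take the $e_i$ orthonormal. The surrogate takes values in a subspace $V$ of dimension at most $2N$. Its error is at least $h^2(4N)^{-1}\sum_i(1-\|\Pi_Ve_i\|^2)\ge h^2/2$.
\end{proof}

\begin{remark}
For $\lambda_j=j^{-\alpha}$, reaching mean squared error $\epsilon$ through \eqref{eq:old} requires $\dX$ of order at least $\epsilon^{-1/(\alpha-1)}$. The logarithm of the size bound in \cite{BHKS} is then of order $\epsilon^{-1/(\alpha-1)}\log(1/\epsilon)$, plus the unspecified $\log c(\dX,\dY)$. Theorem~\ref{thm:rates}(i) with $W=N$ gives a trained network whose size has logarithm $O(\epsilon^{-1/(\alpha-1)})$. By Theorem~\ref{thm:lower} this order cannot be reduced uniformly over $\mathcal P_{\alpha,\Lambda}$.
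\end{remark}

\begin{remark}\label{rem:lowdim}
The algorithm also adapts to nonlinear low-dimensional structure. Suppose $\Psi$ is Lipschitz and the support of $\mu$ can be covered by $O(r^{-p})$ balls of radius $r$, for all $r\le1$. Then $q_K(\mu)=O(K^{-2/p})$, and $T_M=0$ for some fixed $M$. Take $\dX=\dY=N$, $\eta=1/\log N$ and $K=\lfloor N^{p/(p+3)}\rfloor$. By \eqref{eq:Rq} and \eqref{eq:main} the mean squared error is $O(N^{-2/(p+3)}\log^{8/3}N)$. The support need not be smooth or lie in a finite-dimensional subspace.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The approximation theorem for PCA-Net holds for a network with one hidden layer trained by SGD, with an error bound that never increases with the reduced dimensions. Under algebraic eigenvalue decay the resulting rates are optimal, both without structural assumptions on the input measure and for Gaussian inputs.

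The result has limits. The analysis keeps the hidden weights near their initialization, so it says nothing about feature learning or about the deeper networks trained with momentum in \cite{BHKS}. The data are noiseless, whereas \cite{AMP,Liu} allow noise, and we prove \eqref{eq:liu} only for Gaussian measures. In finite intrinsic dimension $p$, the exponent $2/(p+3)$ of Remark~\ref{rem:lowdim} falls short of the quantization exponent $2/p$. Correspondingly, for fixed $\dX$ and $M$, the constructed deep networks of \cite{BHKS} have a better size exponent as $\tau\to0$. Finally, the universal constants in our proofs are large, and we have not tried to reduce them.

\appendix

\section{Neural Networks And Approximation (Gaussian Case)}\label{app:gauss}

For Gaussian inputs we replace Proposition~\ref{prop:approx} by the next lemma. Part (a) is the truncation argument of \cite[Prop.~2]{Liu} with different weights. The weights are chosen so that part (b) can transfer it to neurons whose law does not depend on the covariance.

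\begin{lemma}\label{lem:gauss}
Let $\alpha>1$ and let $\nu_0=\mathcal N(0,\Sigma)$ on $\R^n$, where $\Sigma$ has eigenvalues $0<\lambda_j\le j^{-\alpha}$. Let $\varphi$ be a $1$-Lipschitz map from $\R^n$ into a separable Hilbert space of dimension $m\le\infty$, with $\|\varphi(0)\|\le1$. There is $C_\alpha$, depending only on $\alpha$, such that the following hold for every real $k\ge1$.
\begin{enumerate}
\item[(a)] There is a sum $U$ of at most $e^{C_\alpha k}$ Hermite polynomials with vector coefficients such that $\|\varphi-U\|_{\nu_0}^2\le C_\alpha\min\{m,k\}k^{-\alpha-1}$.
\item[(b)] If $n=\dX$, $m=\dY$, $M\ge1$, and $\nu$ is the restriction of $\nu_0$ to $\{|s|\le M\}$, then
\[
\mathcal A(\varphi,\nu)\le C_\alpha\min\{m,k\}k^{-\alpha-1}+e^{C_\alpha k}\big(M^{-2}+M^4N^{-1}\log^2N\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The law of $w$ is rotation invariant, so we may take $\Sigma$ diagonal. Note that $\|\varphi\|_{L^4(\nu_0)}\le C_\alpha$. Put $\theta=k^{-\alpha}$ and $t_j=\lambda_j/\theta\le(k/j)^\alpha$. Define $\varrho_j\in(0,1)$ by $\varrho_j/(1-\varrho_j^2)=t_j$. Then $1/\varrho_j\le1+1/t_j$ and $(1-\varrho_j)^{-1}\le1+2t_j$. The function $t\log(1+1/t)$ is increasing and at most one. Comparing sums with integrals gives
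\begin{gather}
t_j\log(1/\varrho_j)\le1,\qquad\sum_jt_j\log(1/\varrho_j)\le k\int_0^\infty u^{-\alpha}\log(1+u^\alpha)\,du\le C_\alpha k,\label{eq:weights}\\
Z:=\prod_j(1-\varrho_j)^{-1}\le\exp\Big(k\int_0^\infty\log(1+2u^{-\alpha})\,du\Big)\le e^{C_\alpha k}.\notag
\end{gather}

(a) Expand $\varphi=\sum_\beta\varphi_\beta h_\beta$ in the orthonormal Hermite polynomials of $\nu_0$. Let $U$ consist of the terms with $\varrho^\beta:=\prod_j\varrho_j^{\beta_j}\ge e^{-k}$. Since $\sum_\beta\varrho^\beta=Z$, there are at most $e^kZ$ of them. The identity $\sum_\beta\beta_j\|\varphi_\beta\|^2=\lambda_j\|\partial_j\varphi\|_{\nu_0}^2$ gives
\[
\|\varphi-U\|_{\nu_0}^2\le\frac\theta k\sum_jt_j\log(1/\varrho_j)\,\|\partial_j\varphi\|_{\nu_0}^2 .
\]
Almost everywhere $\|\partial_j\varphi\|\le1$ and $\sum_j\|\partial_j\varphi\|^2\le m$. Now use \eqref{eq:weights}.

(b) \emph{Step 1: Gaussian kernels.} For $\tau>0$ let $\mathcal H_\tau$ be the reproducing kernel Hilbert space of $\exp(-\tau|s-s'|^2/(2\theta))$. For vector-valued functions we sum the squared norms of the components. Put
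\[
Q(s)=\sum_j\frac{\varrho_j}{2(1+\varrho_j)}\,\frac{s_j^2}{\lambda_j}.
\]
With our choice of $\varrho_j$, Mehler's formula reads
\[
e^{-|s-s'|^2/(2\theta)}=\prod_j(1-\varrho_j^2)^{1/2}\sum_\beta\varrho^\beta\,(e^{-Q}h_\beta)(s)\,(e^{-Q}h_\beta)(s').
\]
It follows that $\|e^{-Q}U\|_{\mathcal H_1}^2\le Z^{1/2}e^k\|\varphi\|_{\nu_0}^2$ and $\|e^{-Q}\|_{\mathcal H_1}^2\le Z^{1/2}$. Rescaling $s$ in the second bound gives $\|e^{-(\tau-1)Q}\|_{\mathcal H_{\tau-1}}^2\le Z^{1/2}$ for $\tau>1$. The norm of a product, in the space of the product kernel, is at most the product of the norms \cite[Part~I, \S8]{Aro}. Therefore
\[
\|e^{-\tau Q}U\|_{\mathcal H_\tau}^2\le Ze^k\|\varphi\|_{\nu_0}^2\le e^{C_\alpha k},\qquad\tau\ge1 .
\]
The kernel of $\mathcal H_\tau$ equals $\E_w\exp(\mathrm i\sqrt{\tau/\theta}\,\langle w,s-s'\rangle)$. Hence there are complex vector-valued functions $g_\tau$ with
\begin{equation}\label{eq:fourier}
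(e^{-\tau Q}U)(s)=\operatorname{Re}\E_w\big[g_\tau(w)e^{\mathrm i\sqrt{\tau/\theta}\,\langle w,s\rangle}\big],\qquad\E_w|g_\tau|^2\le e^{C_\alpha k}.
\end{equation}

\emph{Step 2: removing the Gaussian factor.} Let $p=\lceil8(2k+\log Z)\rceil\le C_\alpha k$ and $y=e^{-Q/p}$. Define the binomial tail
\[
\omega=\sum_{l=p}^{2p}\binom{2p}ly^l(1-y)^{2p-l}=\sum_{l=p}^{2p}c_l\,e^{-(l/p)Q}.
\]
Expanding the powers of $1-y$ shows that $\sum_l|c_l|\le9^p$. We have $0\le\omega\le1$ and $1-\omega\le4^p(1-y)^p\le(4Q/p)^p$. Also $\int e^Qd\nu_0=\prod_j(1+\varrho_j)^{1/2}\le Z$. Splitting at $Q=p/8$ gives
\[
\int(1-\omega)^4d\nu_0\le2^{-4p}+Ze^{-p/8}\le2e^{-2k}.
\]
By (a) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:window}
\|\varphi-\omega U\|_{\nu_0}^2\le2\|\varphi-U\|_{\nu_0}^2+2\|(1-\omega)\varphi\|_{\nu_0}^2\le C_\alpha\min\{m,k\}k^{-\alpha-1}.
\end{equation}

\emph{Step 3: passing to ReLU neurons.} Let $\bar M=M\sqrt{\log N}$ and $G=\sum_l|c_l|\,|g_{l/p}|$, so that $\E_wG^2\le e^{C_\alpha k}$. By \eqref{eq:fourier},
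\[
(\omega U)(s)=\E_wF_w\big(\langle w,s\rangle/\bar M\big),
\]
where $F_w$ is a finite trigonometric sum with $|F_w^{(i)}|\le G(w)(\bar M\sqrt{2/\theta})^i$ for $i=0,1,2$. Fix a smooth $\psi:\R\to[0,1]$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. With $D=\{w:\langle w,\Sigma w\rangle\le M^2\}$ and $\mathsf n$ the standard normal density, set
\[
a_0=0,\qquad a(w,b)=\one_D(w)\,(\psi F_w)''(-b)/\mathsf n(b).
\]
Integrating by parts twice gives $\E_b[a(w,b)\sigma(t+b)]=\one_D(w)(\psi F_w)(t)$. This differs from $F_w(t)$ only if $w\notin D$ or $|t|>1$, and then by at most $G(w)$. By the Cauchy--Schwarz and Markov inequalities,
\[
\big|(\omega U)(s)-\E_\vartheta[a\,\sigma_\vartheta(s)]\big|^2\le\E_wG^2\cdot\frac{\operatorname{tr}\Sigma+|s|^2}{M^2}.
\]
The integral of this against $\nu$ is at most $e^{C_\alpha k}M^{-2}$. Where $a\ne0$ we have $w\in D$ and $|b|\le2$, so $\|\sigma_\vartheta\|_\nu\le3$. Finally $\E|a|^2\le C\bar M^4\theta^{-2}\E_wG^2\le e^{C_\alpha k}M^4\log^2N$. Inserting these bounds and \eqref{eq:window} in \eqref{eq:A} proves (b).
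\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}

The first lemma uses Radon inversion, as in \cite{OWSS}. What matters for Proposition~\ref{prop:approx} is that all factors exponential in $k$ cancel. Let $\omega_k=\pi^{k/2}/\Gamma(k/2+1)$ be the volume of the unit ball of $\R^k$, and let $u$ be uniform on the unit sphere.

\begin{lemma}\label{lem:radon}
Let $k$ be odd, and let $\kappa$ be the probability density on $\R^k$ proportional to $(h^2-|z|^2)_+^{3/2}$. Let $v\in L^2(\R^k;\R^m)$ vanish outside the ball of radius $\rho$ about the origin. There is a function $H(u,t)$, depending linearly on $v$ and vanishing for $|t|>\rho+h$, such that for all $z$
\[
(\kappa*v)(z)=\E_u\int H(u,t)\,\sigma(\langle u,z\rangle-t)\,dt,\qquad
\E_u\int|H(u,t)|^2dt\le\frac{\pi k(k+3)^3}{h^3}\cdot\frac{\|v\|_{L^2}^2}{\omega_kh^k}.
\]
\end{lemma}

\begin{proof}
Suppose first that $v$ is smooth. Let $f=\kappa*v$ and $\hat f(\xi)=\int f(z)e^{-\mathrm i\langle\xi,z\rangle}dz$. Fourier inversion in polar coordinates gives $f(z)=\E_uF_u(\langle u,z\rangle)$, where
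\[
F_u(t)=\frac{k\omega_k}{2(2\pi)^k}\int_\R\hat f(\tau u)\,\tau^{k-1}e^{\mathrm i\tau t}\,d\tau .
\]
Here $|\tau|^{k-1}=\tau^{k-1}$ because $k$ is odd. Thus $F_u$ is a real multiple of the $(k-1)$th derivative of the hyperplane integral $t\mapsto\int_{\langle u,z\rangle=t}f$, and it vanishes for $|t|>\rho+h$. The representation follows with $H(u,t)=F_u''(t)$. Plancherel's theorem in $t$ and polar coordinates give
\[
\E_u\int|H|^2dt=\frac{\pi k\omega_k}{(2\pi)^{2k}}\int_{\R^k}|\hat f(\xi)|^2|\xi|^{k+3}d\xi .
\]
Put $\beta=(k+3)/2$. By \cite[Ch.~IV, Thm.~4.15]{SW},
\[
\hat\kappa(\xi)=\Gamma(\beta+1)\big(2/(h|\xi|)\big)^\beta J_\beta(h|\xi|),
\]
and the Bessel function satisfies $|J_\beta|\le1$. Using $\int|\hat v|^2=(2\pi)^k\|v\|_{L^2}^2$ and the formula for $\omega_k$, we obtain
\[
\E_u\int|H|^2dt\le\frac{\pi k\omega_k}{(2\pi)^k}\,\Gamma(\beta+1)^2\Big(\frac2h\Big)^{k+3}\|v\|_{L^2}^2
=\frac{8\pi k}{h^3}\,\frac{\Gamma(\beta+1)^2}{\Gamma(k/2+1)^2}\,\frac{\|v\|_{L^2}^2}{\omega_kh^k}.
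\]
The inequality $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ gives $\Gamma(\beta+1)\le\beta^{3/2}\Gamma(k/2+1)$, which proves the bound.

A general $v$ is an $L^2$ limit of smooth functions supported in the same ball. Their convolutions with $\kappa$ converge uniformly, and the corresponding functions $H$ converge in $L^2$ by the bound just proved. Both assertions pass to the limit.
\end{proof}

The second lemma is a standard lattice quantization of an ellipsoid, applied at several scales to allow for heavy tails.

\begin{lemma}\label{lem:quant}
If $\mu\in\mathcal P_{\alpha,\Lambda}$, then $q_K(\mu)\le C_{\alpha,\Lambda}(\log K)^{1-\alpha}$ for all $K\ge2$.
\end{lemma}

\begin{proof}
Let $x^{(j)}$ be the coordinates of $x$ in the eigenbasis of the covariance. Fix $d\ge1$ and put $\rho(x)^2=d^{-1}\sum_{j\le d}j^\alpha(x^{(j)})^2$, so that $\E\rho^2\le1$. If $\rho(x)>2^d$, replace $x$ by zero. By the Cauchy--Schwarz and Markov inequalities this contributes at most $\sqrt\Lambda\,2^{-d}$ to the error.

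Otherwise let $i\in\{0,\dots,d\}$ be least with $\rho(x)\le2^i$. Round the first $d$ coordinates toward zero to multiples of $2^id^{-\alpha/2}$, and discard the others. Since $4^i\le1+4\rho^2$, this contributes at most $5d^{1-\alpha}+\sum_{j>d}j^{-\alpha}$.

For each $i$ the integer multipliers satisfy $\sum_{j\le d}(j/d)^\alpha n_j^2\le d$. The number of such integer vectors is at most
\[
e^d\prod_{j\le d}\sum_{n\in\mathbb Z}e^{-(j/d)^\alpha n^2}\le e^d\prod_{j\le d}3(d/j)^{\alpha/2}\le\big(3e^{1+\alpha/2}\big)^d .
\]
Thus $(d+1)(3e^{1+\alpha/2})^d$ points give error at most $C_{\alpha,\Lambda}d^{1-\alpha}$. Take the largest $d$ for which this number is at most $K$. If there is none, use $q_K(\mu)\le\sum_jj^{-\alpha}$.
\end{proof}

\end{document}
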